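# The Noise Threshold for Accelerated Gradient-Free Methods with a Fixed Oracle Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex function of $m$ variables with $L$-Lipschitz gradient from values corrupted by an arbitrary fixed function bounded by $\delta$. Let $\varepsilon$ be the required accuracy, let $R$ bound the distance to a minimizer, and put $\kappa=LR^2/\varepsilon$ and $\delta_*=\varepsilon/\sqrt{m\kappa}$. We construct a randomized method that uses $m\kappa^{1/2+o(1)}$ values whenever $\delta\le c\delta_*$, where $c$ is an absolute constant. At this noise level the usual analysis of random smoothing gives $m\kappa$. We also prove a lower bound. For large $m$ and $\kappa$ with $\kappa\le m^2$, and for $\delta_*/m\le\delta\le\kappa\delta_*$, every method needs $\min\{m^2,(\delta/\delta_*)\,m\sqrt\kappa\}$ values, up to logarithmic factors. So when $\kappa$ is polynomially smaller than $m^2$, the largest noise level compatible with the accelerated rate is $\delta_*$, up to subpolynomial factors.

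## 1 Introduction

In two-level optimization the objective is itself computed by a numerical procedure. Bogolubsky et al. [5] met this situation in learning Supervised PageRank, where each value of the loss requires stationary distributions of large Markov chains. They extended the random gradient-free methods of [16] to values with a bounded error of unknown origin. Their basic method uses $O(m\kappa)$ values and admits an error of order $\delta_*/m$. They also stated, without proof, a fast method with $O(m\sqrt\kappa)$ values and an error of order $\delta_*/\sqrt m$, and they remarked that speed has to be paid for with precision. This raises the question of how much precision acceleration really requires.

Speed and precision are now understood separately. With exact values, the order $m\sqrt\kappa$ is optimal for $\kappa\le m^2$ [7]. For speed limited only to polynomially many queries, the largest admissible error was found for Lipschitz functions in [3, 20]. For smooth functions on a ball, with queries in that ball, it is at most $O(\delta_*\sqrt{\ln m}+\varepsilon m^{-1}\ln m)$ [17, Theorem III.2]. When $\kappa\le m$, this is $\delta_*$ up to a logarithm. The method that reaches the level $\delta_*$ in [17] is not accelerated, while accelerated methods such as [11] assume a smaller error.

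The obstacle is the following. Random finite differences of length $\mu$ have bias of order $\delta\sqrt m/\mu$, so long differences are needed. But long differences are sensitive to the curvature of the function, which contributes a variance of order $L^2\mu^2$ per $m$ values. Balancing the two in an accelerated stochastic method gives the bound
$$m\sqrt\kappa+m\kappa\,(\delta/\delta_*)^2 .$$
This is the accelerated rate only for $\delta\lesssim\kappa^{-1/4}\delta_*$.

Our first contribution (Theorem 1) is a method that keeps the accelerated rate, up to a factor $\kappa^{o(1)}$, for all $\delta\le c\delta_*$. In particular, for $\kappa\le m$ acceleration requires essentially no more precision than polynomial solvability. Our second contribution (Theorem 2) shows that above $\delta_*$ the cost grows at least in proportion to $\delta$. This matters most for $m\ll\kappa\ll m^2$, where slower polynomial methods tolerate the larger error $\varepsilon/m$ [3]. In that range acceleration has an unavoidable price in precision, and the two theorems determine it.

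The method takes short differences around a point that has been shifted at random by a long distance. The shift removes the bias but creates a large variance. The main step is to show that the curvature of the objective absorbs this variance (Lemma 3). A recursion over accuracies then restores acceleration.

We use several known ideas: orthogonal random directions [9], variance reduction with fresh samples [10, 13], acceleration through proximal subproblems [14], a sequence of increasing regularizations [1], and fast gradient methods with inexact or shifted gradients [2, 6]. The proof of Lemma 3 compares martingales in the manner of [8, 12]. The lower bound hides a subspace as in [19].

Section 2 describes the oracle, and Section 3 states the results. Section 4 introduces the gradient estimator and the lower-level method. Section 5 builds the accelerated method, and Section 6 concludes. Proofs are in the Appendix.

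## 2 Model description

Let $m\ge2$, let $\|\cdot\|$ be the Euclidean norm, and let $X=\{x\in\mathbb R^m:\|x-x_0\|\le2R\}$. The function $f$ is convex on $X$, has an $L$-Lipschitz gradient there, and attains its minimum $f^*$ at a point $x^*$ with $\|x^*-x_0\|\le R$. The oracle returns
$$f^\delta(x)=f(x)+\tilde\delta(x),\qquad |\tilde\delta(x)|\le\delta .$$
The error $\tilde\delta$ is an arbitrary Borel function, *fixed before the run*. It may depend on $f$ and on the method, but not on the history of queries. Any deterministic lower-level procedure with fixed settings has an error of this kind. The method knows $L$, $R$ and $\varepsilon$. We put
$$\kappa=\frac{LR^2}{\varepsilon},\qquad \delta_*=\frac{\varepsilon}{\sqrt{m\kappa}}=\frac{\varepsilon^{3/2}}{R\sqrt{mL}},$$
and assume $\kappa\ge16$. The letter $C$ denotes absolute constants, which may change from line to line. The vectors $z,z_j$ are independent standard Gaussian vectors in $\mathbb R^m$.

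## 3 Problem statement and main results

We seek a point $\hat x$ with $f(\hat x)-f^*\le\varepsilon$, and we count the values of $f^\delta$ used.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. In the model of Section 2, let $\delta\le c\delta_*$ and $\beta\in(0,1)$. Then a randomized method finds an $\varepsilon$-minimizer with probability at least $1-\beta$, using at most*
$$m\sqrt\kappa\,\exp\big(C\sqrt{\ln\kappa\,\ln\ln\kappa}\big)\,\ln\frac2\beta$$
*values of $f^\delta$, all at points of $X$. Its arithmetic work is polynomial in $m$, $\kappa$ and $\ln(2/\beta)$.*

**Theorem 2.** *There are absolute constants $m_0,\kappa_0$ with the following property. Let $m\ge m_0$, $\kappa_0\le\kappa\le m^2$ and $\delta_*/m\le\delta\le\kappa\delta_*$. Consider a randomized method that makes at most $M$ queries, anywhere in $\mathbb R^m$. Suppose it finds an $\varepsilon$-minimizer with probability at least $2/3$ for every fixed error bounded by $\delta$ and every convex $f$ on $\mathbb R^m$ that has an $L$-Lipschitz gradient and a minimizer within distance $R$ of $x_0$. Then*
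$$M\ge\frac1{\ln^Cm}\,\min\Big\{m^2,\ \frac{\delta}{\delta_*}\,m\sqrt\kappa\Big\}.$$

Taking $\delta=c\delta_*$ in Theorem 2 shows that Theorem 1 is optimal up to $m^{o(1)}$ for $\kappa_0\le\kappa\le m^2$.

Theorem 1 also covers functions that are $\tau$-strongly convex with $L$-Lipschitz gradient on $\mathbb R^m$. Reducing a gap $e$ to $e/8$ is a problem with $R^2=2e/\tau$ and $\kappa=16L/\tau$. Restarts therefore use $m(L/\tau)^{1/2+o(1)}$ values, up to logarithmic factors in the initial gap divided by $\varepsilon$. They admit an error of order $\varepsilon\sqrt{\tau/(mL)}$.

It is convenient to have $f$ defined everywhere. Let
$$S(a,b)=\max\{a,b\}+\tfrac14(1-|a-b|)_+^2. \tag{3.1}$$
This function is convex and has a Lipschitz gradient. It is nondecreasing and 1-Lipschitz in each argument.

Scale so that $L=R=1$ and $x_0=0$, and put $q(x)=f^\delta(0)+4\|x\|^2-6$. On $X$ we have $0\le f-f^*\le9/2$, and $|f^\delta(0)-f^*|\le1$. Hence $S(f,q)=f$ on the unit ball, and $S(f,q)=q$ near the boundary of $X$. Extend $S(f,q)$ by $q$ outside $X$. The result is convex on $\mathbb R^m$ and has a $200$-Lipschitz gradient. Its $\varepsilon$-minimizers lie in $X$ and are $\varepsilon$-minimizers of $f$. The function $S(f^\delta,q)$, extended in the same way, is an oracle for it with a fixed error at most $\delta$.

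This changes $\kappa$ only by a constant factor. After rescaling, we may therefore assume in Sections 4 and 5 that $f$ is convex on $\mathbb R^m$ with $L=1$. Since $\delta$ is only an upper bound, we also take $\delta=c\delta_*$.

## 4 Random gradient-free oracle and the lower-level method

Put $B=\delta\sqrt m$ and $\mu=\sqrt B$. Let $\varphi(x)=\mathbb Ef(x+\mu\xi)$, where $\xi$ is uniform in the unit ball. For a uniformly random orthonormal basis $e_1,\dots,e_m$, define
$$G(x)=\sum_{i=1}^m\frac{f^\delta(x+\mu e_i)-f^\delta(x-\mu e_i)}{2\mu}\,e_i .$$
Each call of $G$ uses a new basis and $2m$ values.

**Lemma 1.** *For every $x$ and every $\sigma>0$,*
$$\mathbb E\|G(x)-\nabla\varphi(x)\|^2\le18B,\qquad \big\|\mathbb E\,[G(x+\sigma z)-\nabla\varphi(x+\sigma z)]\big\|\le\delta/\sigma .$$

The second inequality is the only place in the analysis of the method where the error must be fixed.

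A random shift $\sigma z$ changes the gradient by as much as $\sigma\sqrt m$. The next two lemmas control this effect. Let $\psi_1,\dots,\psi_K$ be convex functions with 1-Lipschitz gradients. Fix a point $p$ and a number $n\ge1$, and put
$$\hat F(x)=\frac1K\sum_{j=1}^K\psi_j(x+\sigma z_j),\qquad F=\mathbb E\hat F,$$
$$D(x)=F(x)-F(p)-\langle\nabla F(p),x-p\rangle+\frac{\|x-p\|^2}{2n}. \tag{4.1}$$

**Lemma 2.** *Let $Z(x)=(\hat F-F)(x)-(\hat F-F)(p)$ and $V=\sup_x\{|Z(x)|-D(x)/2\}$. Then*
$$\mathbb EV\le Cm\sigma^2\ln(2nK)/K .$$

**Lemma 3.** *Suppose that $K\ge n$ and that the list $(\psi_j)$ consists of 64 copies of a shorter list. Let $\Delta=\nabla\hat F(p)-\nabla F(p)$ and $W=\sup_x\{-\langle\Delta,x-p\rangle-D(x)/2\}$. Then*
$$\mathbb EW\le Cm\sigma^2\ln(2nK)/K .$$

Using only the quadratic term of $D$ would give $\mathbb EW\le nm\sigma^2/K$. Lemma 3 replaces the factor $n$ by a logarithm.

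For $\gamma>0$ put $\sigma_\gamma=C_0\delta/\gamma$, where $C_0$ is a large absolute constant. A *model of level $\gamma$ with $k$ shifts* is a function
$$F(x)=\frac1k\sum_{i=1}^k\mathbb E\,\varphi(x+\omega_i+\sigma_\gamma z),$$
where the vectors $\omega_i$ are known. It is convex and has a 1-Lipschitz gradient.

Its Moreau envelope at scale $n$ is $F_n(y)=\min_x\{F(x)+\|x-y\|^2/(2n)\}$. The envelope is convex and has a $(1/n)$-Lipschitz gradient. The equality $g=\nabla F_n(y)$ holds exactly when $g=\nabla F(y-ng)$, and then the minimum is attained at $y-ng$. Consequently,
$$g=\nabla F_n(y)\quad\Longrightarrow\quad g=\nabla F_s\big(y-(n-s)g\big)\quad\text{for all }s>0. \tag{4.2}$$

Algorithm 1 estimates $\nabla F_n(y)$. Its stepsize $h$ is a small absolute constant.

> **Algorithm 1. Lower-level method**
>
> **Input:** a model $F$ of level $\gamma$ with $k$ shifts, a point $y$, a scale $n$, a bound $\Gamma\ge\gamma$.
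>
> Let $K$ be the least multiple of $64k$ that is at least $Cn\ln(2n)$. Set $T=\lceil Cn\rceil$ and $\bar x=y$. Repeat the following $\lceil C\ln(2n\Gamma/\gamma)\rceil$ times.
>
> 1. Compute $a=\frac1K\sum_{j=1}^KG(\bar x+\omega_{i(j)}+\sigma_\gamma z_j)$, using each shift equally often.
> 2. Set $x_1=\bar x$. For $t=1,\dots,T$, draw a new $w=\omega_i+\sigma_\gamma z$ with $i$ uniform, and set
> $$v_t=G(x_t+w)-G(\bar x+w)+a+(x_t-y)/n,\qquad x_{t+1}=x_t-hv_t .$$
> 3. Replace $\bar x$ by $\frac1T\sum_{t=1}^Tx_t$.
>
> **Output:** $(y-\bar x)/n$.

**Lemma 4.** *The absolute constants, including $C_0$ and a constant $C_1$, can be chosen so that the following holds. If $n\ge\max\{k,C_1B/\gamma^2\}$, Algorithm 1 makes at most $Cn\ln^2(2n\Gamma/\gamma)$ calls of $G$. If also $\|\nabla F_n(y)\|\le\Gamma$, its output is within $10^{-4}\gamma$ of $\nabla F_n(y)$ with probability at least $0.9$.*

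## 5 Solving the minimization problem

The cost of Algorithm 1 is linear in the scale, and we need scales as large as $\kappa$. We accelerate it with the following standard scheme. Given a ball $Q$ and a number $\mathcal L$, start with $w_0=v_0$ at the center of $Q$. Put $\theta_t=2/(t+2)$ and
$$u_t=(1-\theta_t)w_t+\theta_tv_t,\qquad v_{t+1}=\Pi_Q\Big(v_t-\frac{d_t}{2\mathcal L\theta_t}\Big),\qquad w_{t+1}=(1-\theta_t)w_t+\theta_tv_{t+1}. \tag{5.1}$$
Here $\Pi_Q$ is the projection onto $Q$, and $d_t$ is an estimate of the gradient at $u_t$.

**Lemma 5.** *Let $H$ be convex with an $\mathcal L$-Lipschitz gradient and a minimizer $u^*\in Q$, and let $Q$ have radius $\rho$. Suppose that for each $t$ there is a point $u_t'$ with $\|u_t'-u_t\|\le r$ and $\|d_t-\nabla H(u_t')\|\le\eta$. Then*
$$H(w_T)-H(u^*)\le\frac{4\mathcal L\rho^2}{T^2}+4\eta\rho+T\mathcal Lr^2 .$$

So the gradient must be accurate, but it may be taken at a displaced point. We find such a point by recursive calls of lower accuracy. We then measure the gradient accurately by Algorithm 1 at a small scale.

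Put
$$\Lambda=\lceil C_2\ln\kappa\rceil,\qquad A=\big\lceil\exp\sqrt{\Lambda\ln\Lambda}\,\big\rceil,\qquad N(\gamma)=A^2B/\gamma^2 .$$
The constants are chosen in the order $C_0,C_1,c,C_2$, with $C_2$ large. In particular $A\ge\Lambda^3$.

The *median* of $\Lambda$ vectors is the one among them that is the center of the smallest ball containing more than half of them [15]. Suppose that each of $\Lambda$ independent trials is within $\eta$ of a target with probability at least $0.8$. By Hoeffding's inequality, their median is within $3\eta$ of the target with probability at least $1-e^{-0.18\Lambda}$.

Let $\gamma'>\gamma$ and let $k'$ be a multiple of $k$. To *resample* a model of level $\gamma$ to level $\gamma'$ with $k'$ shifts, repeat each of its shifts $k'/k$ times. Then add to each copy an independent vector $(\sigma_\gamma^2-\sigma_{\gamma'}^2)^{1/2}z_j$. The resulting model $\hat F$ of level $\gamma'$ satisfies $\mathbb E\hat F=F$.

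> **Algorithm 2. Fast estimation of $\nabla F_n(y)$**
>
> **Input:** $(F,y,n,\gamma,\Gamma)$ as in Algorithm 1. Write $N=N(\gamma)$.
>
> If $n\le A^4N$, return the output of Algorithm 1. Otherwise set
> $$s_j=2^{-j}n/A^4,\qquad \gamma'=A\gamma/\Lambda^2,\qquad \Gamma'=4A^4\Gamma,$$
> and choose $J$ with $N\le s_J<2N$. Let $k_j$ be the least multiple of $k$ that is at least $\Lambda^2m\sigma_\gamma^2/(\gamma'^2s_j)$.
>
> Set $\hat u=y$ and $\rho=n\Gamma$. While $\rho>\gamma n/2$, run $T=16A^2$ steps of (5.1) with $\mathcal L=2/s_0$ on the ball of radius $\rho$ around $\hat u$, then set $\hat u=w_T$ and halve $\rho$. Compute each $d_t$ as follows.
>
> 1. Set $y_0=u_t$. For $j=0,\dots,J-1$, let $\hat g_j$ be the median of $\Lambda$ trials and set $y_{j+1}=y_j-s_{j+1}\hat g_j$. Each trial resamples $F$ to a model $\hat F$ of level $\gamma'$ with $k_j$ shifts, and runs Algorithm 2 on $(\hat F,y_j,s_j,\gamma',\Gamma')$.
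> 2. Let $\hat g_J$ be the median of $\Lambda$ runs of Algorithm 1 on $(F,y_J,s_J,\gamma,\Gamma')$. Set $d_t=\hat g_J+(u_t-y)/(n-s_0)$.
>
> **Output:** $(y-\hat u)/(n-s_0)$.

**Lemma 6.** *Suppose that*
$$\max\{k,\,C_1B/\gamma^2\}\le n\le2\kappa,\qquad kn\le N(\gamma)^2,\qquad 1\le\Gamma/\gamma\le(2\kappa)^4/n^2. \tag{5.2}$$
*Then Algorithm 2 makes at most $N(\gamma)\exp(C\sqrt{\Lambda\ln\Lambda})$ calls of $G$. If also $\|\nabla F_n(y)\|\le\Gamma$, its output is within $\gamma$ of $\nabla F_n(y)$ with probability at least $0.9$.*

Theorem 1 is obtained from the following proximal method.

> **Algorithm 3. Fast gradient-free method**
>
> **Input:** $x_0$, $R$, $\varepsilon$.
>
> Set $\gamma=\varepsilon/(12R)$, $\Gamma=\sqrt{2\varepsilon}$, $F(x)=\mathbb E\varphi(x+\sigma_\gamma z)$, $y=x_0$ and $n=2\kappa$.
>
> While $n\ge\sqrt\kappa$, let $\hat g$ be the median of $\Lambda$ runs of Algorithm 2 on $(F,y,n,\gamma,\Gamma)$, replace $y$ by $y-n\hat g$, and halve $n$.
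>
> **Output:** $y$.

The PageRank procedure of [5] is deterministic, so with a fixed number of iterations its error is a fixed function. Theorem 1 therefore applies whenever the loss satisfies the assumptions of Section 2 on a ball around the starting point. This is the local setting of [5], and we make no global claim for that nonconvex loss. Because that procedure converges linearly, a larger admissible error saves only logarithmic work there. The saving is polynomial when the cost of a value grows as a power of $1/\delta$.

## 6 Conclusion

For smooth convex functions and a fixed oracle error, the rate $m\kappa^{1/2+o(1)}$ is attainable up to an error of order $\varepsilon^{3/2}/(R\sqrt{mL})$. When $\kappa$ is polynomially smaller than $m^2$, this level is the best possible up to subpolynomial factors.

Two questions remain. We do not know whether the factor $\kappa^{o(1)}$ can be removed. We also do not know whether Theorem 2 is tight for $\delta_*\ll\delta\ll\varepsilon/m$. The constants in our method are large, and Theorem 1 says nothing about errors that depend on the history of queries.

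## 7 Appendix

We repeatedly use the inequality
$$\|\nabla\psi(x)-\nabla\psi(p)\|^2\le2\big(\psi(x)-\psi(p)-\langle\nabla\psi(p),x-p\rangle\big), \tag{7.1}$$
valid for every convex $\psi$ on $\mathbb R^m$ with a 1-Lipschitz gradient.

### 7.1 Proof of Lemma 1

Consider the function
$$\psi(e)=\frac{f(x+\mu e)-f(x-\mu e)}{2\mu}-\langle\nabla\varphi(x),e\rangle$$
on the unit sphere. It is odd, and its gradient has norm at most $2\mu$. The Poincaré inequality on the sphere gives $\mathbb E\psi(e)^2\le4\mu^2/(m-1)$. The coordinate of $G(x)-\nabla\varphi(x)$ along $e_i$ differs from $\psi(e_i)$ by at most $\delta/\mu$. Therefore
$$\mathbb E\|G(x)-\nabla\varphi(x)\|^2\le\frac{8m\mu^2}{m-1}+\frac{2m\delta^2}{\mu^2}\le18B .$$

For smooth $\zeta$ and $e$ uniform on the sphere, the divergence theorem gives $\frac m\mu\mathbb E[\zeta(x+\mu e)e]=\mathbb E\nabla\zeta(x+\mu\xi)$. Apply this to $f$ and to $\zeta(x)=\mathbb E\tilde\delta(x+\sigma z)$. We obtain
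$$\mathbb E\,[G(x+\sigma z)-\nabla\varphi(x+\sigma z)]=\mathbb E\nabla\zeta(x+\mu\xi).$$
Finally, $\nabla\zeta(x)=\sigma^{-1}\mathbb E[\tilde\delta(x+\sigma z)z]$ has inner product at most $\delta/\sigma$ with every unit vector. ∎

### 7.2 Proof of Lemma 2

We use two Gaussian inequalities. For a Lipschitz function $\chi$ [18],
$$\mathbb Ee^{\chi(z)-\mathbb E\chi(z)}\le\mathbb Ee^{2\|\nabla\chi(z)\|^2}.$$
For an $l$-Lipschitz function $\rho$ and $0\le2tl^2<1$ (see [4]),
$$\ln\mathbb Ee^{t\rho(z)^2}\le\frac{t\,\mathbb E\rho(z)^2}{1-2tl^2}.$$

Fix $x$, and put
$$\chi_j(z)=\psi_j(x+\sigma z)-\psi_j(p+\sigma z),\qquad \rho_j(z)=\|\nabla\psi_j(x+\sigma z)-\nabla\psi_j(p+\sigma z)\| .$$
Then $\|\nabla\chi_j\|=\sigma\rho_j$, and $\rho_j$ is $2\sigma$-Lipschitz. By (7.1), $\sum_j\mathbb E\rho_j^2\le2KD(x)$. Take $\lambda=1/(16\sigma^2)$ and $t=2\lambda^2\sigma^2=\lambda/8$. Independence and the two inequalities give
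$$\mathbb Ee^{\pm\lambda KZ(x)}\le\prod_j\mathbb Ee^{t\rho_j^2}\le e^{4tKD(x)}=e^{\lambda KD(x)/2}.$$
Hence, for every deterministic finite set $\mathcal N$,
$$\mathbb E\max_{x\in\mathcal N}\{|Z(x)|-D(x)/2\}\le\frac{16\sigma^2}K\ln(2|\mathcal N|). \tag{7.2}$$

The function $Z$ vanishes at $p$. It is Lipschitz with constant $U=\sigma(\sqrt m+\frac1K\sum_j\|z_j\|)$, and $\mathbb EU^4\le Cm^2\sigma^4$.

Put $r=\sigma\sqrt{mn^3K}$ and $\eta=\sigma\sqrt m/K$. Cover the ball of radius $r$ around $p$ by at most $(5r/\eta)^m$ closed balls of diameter $\eta$. Let $\mathcal N$ contain a minimizer of $D$ from each of them. On the covered set, $|Z|-D/2$ exceeds its maximum over $\mathcal N$ by at most $U\eta$. At distance $s\ge r$ from $p$,
$$|Z|-D/2\le Us-\frac{s^2}{4n}\le nU^2\,\mathbf 1\{U>r/(4n)\}\le\frac{16n^3U^4}{r^2}.$$
Both $U\eta$ and $n^3U^4/r^2$ have expectation at most $Cm\sigma^2/K$. Since $r/\eta=(nK)^{3/2}$, inequality (7.2) completes the proof. ∎

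### 7.3 Proof of Lemma 3

Put $\Psi(v)=\sup_x\{\langle v,x-p\rangle-2D(x)\}$. This function is convex and has an $(n/2)$-Lipschitz gradient. We have $W=\frac14\Psi(-4\Delta)$.

Let primes denote the quantities built from the shorter list, of length $K'=K/64$. The mean function $F$ is the same for both lists. Convexity of $\hat F'$ gives
$$\langle\Delta',x-p\rangle\le\hat F'(x)-\hat F'(p)-\langle\nabla F(p),x-p\rangle\le D(x)+Z'(x)\le2D(x)+V'.$$
Thus $\Psi(\Delta')\le V'$. Convexity controls only this sign of the error. To reverse the sign, we prove that
$$\mathbb E\Psi(-4\Delta)\le\mathbb E\Psi(\Delta')+Cnm\sigma^2/K^2. \tag{7.3}$$
Together with Lemma 2 and $K\ge n$, this gives the claim. In proving (7.3), we may assume by mollification that $\Psi$ is smooth.

Write $z_j=b_j(1)$ for independent Brownian motions $b_j$. By Itô's formula,
$$\Delta=\frac\sigma K\sum_j\int_0^1H_j(t)\,db_j(t),\qquad H_j(t)=\mathbb E\big[\nabla^2\psi_j(p+\sigma z_j)\mid b_j(t)\big],$$
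where $0\preceq H_j(t)\preceq I$. Put $Q_t=\frac1K\sum_jH_j(t)^2$ and $\Sigma_t=\mathbb EQ_t=\mathbb EQ_t'$. Inverses below are taken on the range of $\Sigma_t$, which almost surely contains the ranges of all $H_j(t)$.

Independence and $H_j^4\preceq H_j^2$ give
$$\mathbb E\|\Sigma_t^{-1/2}(Q_t-\Sigma_t)\|_F^2\le\frac1{K^2}\sum_j\operatorname{tr}\big(\Sigma_t^{-1}\mathbb EH_j(t)^4\big)\le\frac mK. \tag{7.4}$$
If $0\preceq P\preceq I$, then $\|\Sigma_t^{1/2}P\|_F^2\le\operatorname{tr}(P\Sigma_t)$. So for every $\theta>0$,
$$|\operatorname{tr}P(Q_t-\Sigma_t)|\le\theta\operatorname{tr}(P\Sigma_t)+\frac1{4\theta}\|\Sigma_t^{-1/2}(Q_t-\Sigma_t)\|_F^2. \tag{7.5}$$
The same statements hold for $Q_t'$, with $K'$ in place of $K$.

Let $u(t,v)=\mathbb E\Psi(v+\zeta_t)$, where $\zeta_t$ is a centered Gaussian vector with covariance $\frac{32\sigma^2}K\int_t^1\Sigma_s\,ds$. Then $0\preceq\nabla^2u\preceq\frac n2I$. Apply Itô's formula to $u$ along the martingales that end at $-4\Delta$ and at $\Delta'$:
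$$\mathbb E\Psi(-4\Delta)-u(0,0)=\frac{8\sigma^2}K\int_0^1\mathbb E\operatorname{tr}\big[\nabla^2u\,(Q_t-2\Sigma_t)\big]\,dt,$$
$$u(0,0)-\mathbb E\Psi(\Delta')=\frac{32\sigma^2}K\int_0^1\mathbb E\operatorname{tr}\big[\nabla^2u\,(\tfrac12\Sigma_t-Q_t')\big]\,dt .$$
Use (7.5) with $P=\frac2n\nabla^2u$, taking $\theta=1$ in the first line and $\theta=1/2$ in the second. By (7.4), each right-hand side is at most $Cnm\sigma^2/K^2$. Adding the two lines proves (7.3). ∎

### 7.4 Proof of Lemma 4

The bound on the number of calls follows from $k\le n$.

Let $\Phi(x)=F(x)+\|x-y\|^2/(2n)$, let $p$ be its minimizer, and write $\sigma=\sigma_\gamma$. Then $\Phi-\Phi(p)$ equals the function $D$ of (4.1). Since $\nabla\Phi$ is 2-Lipschitz, $\|\nabla\Phi\|^2\le4D$.

Consider one repetition and condition on its initial point $\bar x$. Define $\Delta$ and $W$ as in Lemma 3, from the functions $\psi_j=\varphi(\cdot+\omega_{i(j)})$ and the vectors $z_j$ of step 1. Write
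$$a=\nabla F(\bar x)+\Delta+e .$$
The vector $e$ is a sum of two averages of independent terms. The first is the centered average of $\nabla\psi_j(\bar x+\sigma z_j)-\nabla\psi_j(p+\sigma z_j)$. The second is the average of the errors $G-\nabla\varphi$. By (7.1) and Lemma 1,
$$\mathbb E\|e\|^2\le C\Big(\frac{D(\bar x)+B}K+\frac{\delta^2}{\sigma^2}\Big).$$
Also $\mathbb E\|\Delta\|^2\le m\sigma^2/K$.

Let $\mathbb E_t$ denote expectation given everything before the $t$-th draw of $w$. By Lemma 1,
$$\mathbb E_tv_t=\nabla\Phi(x_t)+\Delta+e_t,\qquad \|e_t-e\|\le2\delta/\sigma .$$
Strong convexity gives $\langle\nabla\Phi(x),x-p\rangle\ge D(x)+\|x-p\|^2/(2n)$. Hence, by the definition of $W$,
$$\mathbb E_t\langle v_t,x_t-p\rangle\ge\tfrac12D(x_t)-W-\tfrac n2\|e_t\|^2 .$$
To bound the variance of $v_t$, compare both sampled gradients with $\nabla\varphi(p+w)$ and use (7.1) and Lemma 1. This gives
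$$\mathbb E_t\|v_t\|^2\le C\big(D(x_t)+D(\bar x)+B+\|\Delta\|^2+\|e_t\|^2\big).$$

Insert these two bounds into
$$\|x_{t+1}-p\|^2=\|x_t-p\|^2-2h\langle v_t,x_t-p\rangle+h^2\|v_t\|^2$$
and sum over $t$. Use $\|\bar x-p\|^2\le2nD(\bar x)$, convexity of $D$, and Lemma 3. For small $h$, the new point $\bar x^+$ satisfies
$$\mathbb ED(\bar x^+)\le C\Big(h+\frac n{hT}+\frac nK\Big)D(\bar x)+C\Big(B+\frac{n\delta^2}{\sigma^2}+\frac{m\sigma^2\ln(2nK)}K\Big).$$

Choose $h$, and then the constants in $T$ and $K$, so that the coefficient of $D(\bar x)$ is at most $1/2$. We have $m\sigma^2=C_0^2B^2/\gamma^2$, $B\le\gamma^2n/C_1$ and $\ln(2nK)/K\le C/n$. So the remaining term is at most
$$C\gamma^2n\big(C_1^{-1}+C_0^{-2}+C_0^2C_1^{-2}\big).$$
Choose $C_0$ and then $C_1$ so that this is at most $10^{-11}\gamma^2n$.

Initially $D(y)\le\|y-p\|^2\le n^2\Gamma^2$. After all repetitions, therefore, $\mathbb ED(\bar x)\le10^{-10}\gamma^2n$. The squared error of the output is $\|\bar x-p\|^2/n^2\le2D(\bar x)/n$, and Markov's inequality finishes the proof. ∎

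### 7.5 Proof of Lemma 5

Let $l_t$ be the tangent plane of $H$ at $u_t'$. Since $w_{t+1}-u_t=\theta_t(v_{t+1}-v_t)$,
$$H(w_{t+1})\le l_t(w_{t+1})+\tfrac{\mathcal L}2\|w_{t+1}-u_t'\|^2\le(1-\theta_t)H(w_t)+\theta_tl_t(v_{t+1})+\mathcal L\theta_t^2\|v_{t+1}-v_t\|^2+\mathcal Lr^2 .$$
The point $v_{t+1}$ minimizes $\langle d_t,v\rangle+\mathcal L\theta_t\|v-v_t\|^2$ over $Q$. Therefore
$$l_t(v_{t+1})+\mathcal L\theta_t\|v_{t+1}-v_t\|^2\le H(u^*)+2\eta\rho+\mathcal L\theta_t\big(\|v_t-u^*\|^2-\|v_{t+1}-u^*\|^2\big).$$
Combine the two inequalities, subtract $H(u^*)$, divide by $\theta_t^2$, and sum. Since $\theta_0=1$ and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$, we get
$$\frac{H(w_T)-H(u^*)}{\theta_{T-1}^2}\le\mathcal L\rho^2+\frac{2T\eta\rho}{\theta_{T-1}}+\frac{T\mathcal Lr^2}{\theta_{T-1}^2}.$$
It remains to use $\theta_{T-1}\le2/T$. ∎

### 7.6 Proof of Lemma 6

If $n\le A^4N$, both claims follow from Lemma 4. Assume that $n>A^4N$, and put $N'=N(\gamma')=N\Lambda^4/A^2\le N$.

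**The conditions are inherited.** We have $s_j\ge N\ge C_1B/\gamma^2$ and $k\le N^2/n\le N$. So Lemma 4 applies at the scale $s_J$. Next,
$$k_js_j\le\frac{kn}{A^4}+\frac{\Lambda^2C_0^2B^2}{\gamma^2\gamma'^2}\le N'^2\Big(\frac1{\Lambda^8}+\frac{C_0^2}{\Lambda^2A^2}\Big)\le N'^2 .$$
This also gives $k_j\le s_j$. Finally,
$$1\le\Gamma'/\gamma'\le4A^4\Gamma/\gamma\le(2\kappa)^4/s_j^2 .$$
So every recursive call satisfies (5.2).

**Cost.** The radius is halved at most $\Lambda$ times, and $J+1\le\Lambda$. There are therefore at most $16A^2\Lambda^3$ recursive calls. The direct calls of Algorithm 1 cost at most $CA^4\Lambda^4N$ in total.

If each recursive call costs at most $\omega N'$, the present call costs at most $(16\Lambda^7\omega+CA^4\Lambda^4)N$. The scale drops by a factor of at least $A^4$ at each level and stays at least 1. So the depth is at most $\ln(2\kappa)/(4\ln A)\le\sqrt{\Lambda/\ln\Lambda}$. This proves the bound on the cost.

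**One trial.** We prove correctness by induction on the depth. Put $g_j=\nabla F_{s_j}(y_j)$, and assume for now that $\|g_j\|\le\Gamma'-\gamma'$.

Let $p$ and $\hat p$ be the minimizers in the definitions of $F_{s_j}(y_j)$ and $\hat F_{s_j}(y_j)$. Apply Lemma 2 at scale $s_j$ to the resampling. Optimality of $\hat p$ gives $D(\hat p)+Z(\hat p)\le0$, so $D(\hat p)\le2V$. Therefore
$$\mathbb E\|\nabla\hat F_{s_j}(y_j)-g_j\|^2=\frac{\mathbb E\|\hat p-p\|^2}{s_j^2}\le\frac{4\,\mathbb EV}{s_j}\le\frac{Cm\sigma_\gamma^2\Lambda}{k_js_j}\le\frac{C\gamma'^2}\Lambda .$$
With probability at least $0.9$, the two gradients thus differ by at most $\gamma'$, and the induction hypothesis applies to $\hat F$. So a trial is within $2\gamma'$ of $g_j$ with probability at least $0.8$.

The present call computes at most $16A^2\Lambda^2$ medians, and $16A^2\Lambda^2e^{-0.18\Lambda}\le0.1$. We show below that the assumption on $\|g_j\|$ holds as long as all earlier medians have succeeded. Hence, with probability at least $0.9$, throughout the call
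$$\|\hat g_j-g_j\|\le6\gamma'\quad(j<J),\qquad\|\hat g_J-g_J\|\le3\cdot10^{-4}\gamma. \tag{7.6}$$

**An accurate gradient at a displaced point.** By (4.2), $g_j=\nabla F_{s_{j+1}}(y_j-s_{j+1}g_j)$. It follows that
$$\|g_{j+1}-g_j\|\le\|\hat g_j-g_j\|\le6\gamma'. \tag{7.7}$$
By (4.2) again, $g_J=\nabla F_{s_0}(u_t')$, where
$$u_t'=y_J+(s_0-s_J)g_J=u_t+\sum_{j<J}s_{j+1}(g_J-\hat g_j).$$
Consequently,
$$\|u_t'-u_t\|\le6\Lambda\gamma's_0\le r:=\frac{\gamma n}{64A^3}.$$

Consider the function
$$H(u)=F_{s_0}(u)+\frac{\|u-y\|^2}{2(n-s_0)}.$$
It is $(1/n)$-strongly convex, and its gradient is $(2/s_0)$-Lipschitz. By (4.2), its minimizer is $u^*=y-(n-s_0)\nabla F_n(y)$, and $\nabla F_{s_0}(u^*)=\nabla F_n(y)$. From (7.6),
$$\|d_t-\nabla H(u_t')\|\le3\cdot10^{-4}\gamma+\frac r{n-s_0}\le10^{-3}\gamma .$$

**Convergence.** The first ball contains $u^*$. If the current ball contains $u^*$ and $\rho>\gamma n/2$, then each of the three terms in Lemma 5 is at most $\rho^2/(32n)$. Strong convexity gives $\|w_T-u^*\|\le\rho/2$, so the next ball contains $u^*$ as well. At termination $\|\hat u-u^*\|\le\gamma n/2$, and the error of the output is at most $\gamma$.

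It remains to check the assumption on $\|g_j\|$. Before any median fails, $u_t$ and $u^*$ lie in a common ball of radius at most $n\Gamma$. Hence $\|g_0\|\le(1+2A^4)\Gamma$. By (7.7),
$$\|g_j\|+\gamma'\le(1+2A^4)\Gamma+6\Lambda\gamma'\le\Gamma' .$$
This is the required bound. ∎

### 7.7 Proof of Theorem 1

In Algorithm 3 we have
$$B=c\varepsilon/\sqrt\kappa,\qquad B/\gamma^2=144c\sqrt\kappa,\qquad m\sigma_\gamma^2=144C_0^2c^2\varepsilon .$$
Choose $c$ so that $C_1B/\gamma^2\le\sqrt\kappa$ and $(B+m\sigma_\gamma^2)/2\le\varepsilon/4$. Convexity and smoothness then give $f\le F\le f+\varepsilon/4$. For large $C_2$ we have $N(\gamma)^2=(144cA^2)^2\kappa\ge2\kappa$. So (5.2) holds at each iteration, with $k=1$. By Lemma 6, the total number of values is at most $m\sqrt\kappa\exp(C\sqrt{\ln\kappa\ln\ln\kappa})$.

Initially
$$F_n(y)\le F(x^*)+\frac{R^2}{4\kappa}\le f^*+\frac\varepsilon2 .$$
As long as $F_n(y)\le f^*+\varepsilon$, we have $\|\nabla F_n(y)\|^2\le2\varepsilon/n\le\Gamma^2$. In that case $\hat g$ is within $3\gamma$ of $g=\nabla F_n(y)$, except with probability $e^{-0.18\Lambda}$.

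Put $p=y-ng$ and $y^+=y-n\hat g$. On this event,
$$F_{n/2}(y^+)\le F(p)+\frac{\|y^+-p\|^2}n\le F_n(y)+9\gamma^2n .$$
These increments sum to at most $36\gamma^2\kappa=\varepsilon/4$. So $F_n(y)\le f^*+3\varepsilon/4$ at every iteration. At the last iteration $n<2\sqrt\kappa$, and
$$F(y^+)\le F(p)+\tfrac n2\|g\|^2+\|y^+-p\|^2\le F_n(y)+9\gamma^2n^2\le f^*+\varepsilon .$$

There are at most $\Lambda$ iterations, so Algorithm 3 succeeds with probability at least $0.9$. To obtain probability $1-\beta$, run it $\lceil\ln(2/\beta)\rceil$ times with accuracy $\varepsilon/2$, and return the output with the smallest oracle value. This selection loses at most $2\delta\le\varepsilon/2$. Apart from the queries, the method only generates Gaussian vectors and orthonormal bases and performs elementary vector operations, so its work is polynomial. ∎

### 7.8 Proof of Theorem 2

We construct random functions whose gradients are $L_0$-Lipschitz for an absolute constant $L_0$, with $x_0=0$ and $R=7$. By scaling, it suffices to treat this case, in which $\varepsilon=49L_0/\kappa$. For large $\kappa_0$,
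$$\lambda:=200\varepsilon\le1,\qquad m^{-9/2}\le\delta\le m^{-1/2}.$$
Let $d=\lfloor m/2\rfloor$ and write $x=(a,b)\in\mathbb R^d\times\mathbb R^d$, ignoring the last coordinate if $m$ is odd. Up to constants, $(\delta/\delta_*)m\sqrt\kappa$ equals $d^{3/2}\delta/\varepsilon^2$. Suppose that
$$M\le\min\{m^2,\ d^{3/2}\delta/\varepsilon^2\}\,\ln^{-20}m . \tag{7.8}$$
We show that the probability of success tends to zero as $m\to\infty$. Notation introduced in this subsection is local to it.

**The random field.** Put $k=\lceil\ln m\rceil$. Take a smooth function $\chi:\mathbb R^k\to[0,1]$, supported in $[-\frac12,\frac12]^k$, with $\int\chi\ge\frac12$ and with partial derivatives of each order $i\le3$ bounded by $(Ck)^i$. A product of one-dimensional cutoffs has these properties.

Put $\ell_j=2^{-j}$, and choose $J\le C\ln m$ with $\ell_J^2\le\delta\sqrt d<4\ell_J^2$. Let $\Pi$ be a standard Gaussian $k\times d$ matrix. Let $g_0,\dots,g_J$ be independent centered Gaussian fields on $\mathbb R^d$ with covariances
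$$\mathbb Eg_j(y)g_j(y')=\nu_j^2\,\mathbb E_\Pi\!\int\chi(\Pi y/\ell_j-v)\,\chi(\Pi y'/\ell_j-v)\,dv,\qquad\nu_j=\frac{\ell_j^2}{\sqrt d\,\ln^6m}. \tag{7.9}$$

A derivative of $g_j$ of order $i\le3$ along unit vectors has standard deviation at most $\nu_j(Ck^2/\ell_j)^i$. Apply Dudley's entropy bound over points of norm at most 100 and unit directions. It shows that the expected supremum of the derivatives of order at most two is at most $C\nu_j\ell_j^{-2}k^4\sqrt{d\ln m}$. The sum of these bounds over $j$ is $o(1)$. So with probability $1-o(1)$, the field $g=\sum_jg_j$ satisfies
$$|g|,\ \|\nabla g\|,\ \|\nabla^2g\|\le1\quad\text{on }\{\|y\|\le100\}.$$

**The function.** Let the matrix $\Theta\in\mathbb R^{d\times d}$ and the vector $u\in\mathbb R^d$ have independent $N(0,1/d)$ entries. Call the instance *regular* if $\|\Theta\|\le3$, $\|u\|\le2$, and the bounds on $g$ hold. This has probability $1-o(1)$. Put
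$$y(x)=\Theta a-b,\qquad f_0(x)=\|y(x)\|^2+g(y(x))+\lambda\big(\tfrac12\|a\|^2-\langle u,a\rangle\big).$$

For a regular instance, $f_0$ is convex on $\{\|x\|\le30\}$ and satisfies $-3\le f_0\le11\|x\|^2+3$ there. Its minimizer $x^*$ has $a=u$ and $\|y(x^*)\|\le1/2$, so $\|x^*\|\le7$. Moreover,
$$f_0(x)-f_0(x^*)\ge\tfrac\lambda2\|a-u\|^2 .$$

Let $q(x)=12\|x\|^2-800$. With $S$ from (3.1), define $f=S(f_0,q)$ on $\{\|x\|\le30\}$ and $f=q$ elsewhere. Then $f=f_0$ for $\|x\|\le7$ and $f=q$ for $\|x\|\ge29$. So $f$ is convex on the whole space, has an $L_0$-Lipschitz gradient, and is minimized at $x^*$. Every $\varepsilon$-minimizer of $f$ satisfies $\|a-u\|\le0.1$.

**The oracle.** Round each point $x$ of the ball $\{\|x\|\le30\}$ to a point $\bar x$ of a fixed finite net in this ball. Take the net so fine that $|f_0(x)-f_0(\bar x)|\le\delta/3$ for all regular instances. Put
$$Y(\bar x)=f_0(\bar x)+s\zeta_{\bar x},\qquad s=\delta/\ln m,$$
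where the $\zeta_{\bar x}$ are independent standard Gaussian variables. Let $[Y]$ be the point nearest to $Y$ in a grid of step $\delta/3$ in $[-10^4,10^4]$. This grid has at most $m^5$ points.

The oracle returns $S([Y(\bar x)],q(x))$ in the ball and $q(x)$ outside it. If every $\zeta_{\bar x}$ with $|s\zeta_{\bar x}|>\delta/3$ is replaced by zero, this is a fixed oracle with error at most $\delta$ on regular instances. The replacement affects the run with probability at most $2Me^{-(\ln m)^2/18}=o(1)$, so we analyze the run without it.

Fix the random bits of the method. We may assume that it queries $M$ distinct net points $x_t=(a_t,b_t)$ and observes $[Y(x_t)]$. Write $y_t=y(x_t)$.

**The method finds few directions along which $y$ is nearly constant.** We claim that, with probability $1-o(1)$, there is a subspace of $\mathbb R^d$ of dimension less than $k_0=\lfloor d/\ln^2m\rfloor$ such that the projection $P$ onto its orthogonal complement satisfies
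$$\|P(a_t-a_{t'})\|\le10\,\|y_t-y_{t'}\|\quad\text{for all }t,t'. \tag{7.10}$$

If there is no such subspace, greedy selection produces differences of queries $(\alpha_i,\beta_i)$, $i\le k_0$, with
$$\|\Theta\alpha_i-\beta_i\|<0.1\operatorname{dist}\big(\alpha_i,\operatorname{span}(\alpha_1,\dots,\alpha_{i-1})\big).$$
A ball of radius $0.1$ has $N(0,I/d)$-measure at most $(0.01e)^{d/2}\le e^{-d}$. For a fixed list of differences, expose the vectors $\Theta\alpha_i$ one by one. All $k_0$ inequalities then hold with probability at most $e^{-dk_0}$.

There are at most $m^{5M}$ possible sequences of queries, and at most $M^{2k_0}$ lists for each sequence. By (7.8), the union bound proves the claim.

**The posterior of $u$.** Condition on $\Theta$ and on the unrounded values $Y(x_t)$. Given $\Theta$, the vector $u$ and the values of $Y$ on the net are jointly Gaussian. Each query is determined by the earlier observations. So the posterior is the same as for a fixed design: $u$ is Gaussian with precision matrix $d(I+\mathcal G)$, where
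$$\mathcal G=\frac{\lambda^2}d\,\mathcal A^T\Sigma^{-1}\mathcal A,\qquad\Sigma=s^2I+\sum_jK_j .$$
Here $\mathcal A$ has rows $a_t$, and $K_j$ is the kernel (7.9) evaluated at $y_1,\dots,y_M$.

Bounding the density by its maximum, we see that the posterior probability of any ball of radius $0.1$ is at most $(0.01e)^{d/2}\det(I+\mathcal G)^{1/2}$. It is therefore enough to show that (7.10) implies $\ln\det(I+\mathcal G)\le d$.

Since $\|\mathcal G\|\le m^C$, Fischer's determinant inequality gives
$$\ln\det(I+\mathcal G)\le Ck_0\ln m+\frac{\lambda^2}d\operatorname{tr}(\mathcal W^T\Sigma^{-1}\mathcal W),\qquad\mathcal W=\mathcal AP. \tag{7.11}$$

**The field masks the remaining directions.** Call $\Pi$ *good* if $\|\Pi(y_t-y_{t'})\|\ge\|y_t-y_{t'}\|$ for all pairs. This fails with probability at most $M^2(e/k)^{k/2}\le1/2$.

For good $\Pi$, inequality (7.10) and Kirszbraun's theorem give a 10-Lipschitz map $w:\mathbb R^k\to\mathbb R^d$ with $w(\Pi y_t)=Pa_t$. After projecting its values onto a ball, we may assume that $\|w\|\le30$.

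Let $\chi_j$ be the probability density proportional to $\chi(\cdot/\ell_j)$. Put
$$r_0=w*\chi_1*\cdots*\chi_J,\qquad r_j=(w-w*\chi_{j-1})*\chi_{j+1}*\cdots*\chi_J\quad(1\le j\le J).$$
The sum $\sum_jr_j*\chi_j$ telescopes to $w*\chi_J$. Also, everywhere,
$$\|r_j\|\le C\sqrt k\,\ell_j,\qquad\|w-w*\chi_J\|\le C\sqrt k\,\ell_J .$$

Take any $M\times d$ matrix $\mathcal C$ with rows $c_t$, and put
$$I_j=\int\Big\|\sum_tc_t\,\chi(\Pi y_t/\ell_j-v)\Big\|^2dv .$$
By (7.9), $\nu_j^2\,\mathbb E_\Pi I_j=\operatorname{tr}(\mathcal C^TK_j\mathcal C)$. The integrand is supported on a set of volume at most $M$. So for good $\Pi$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}(\mathcal C^T\mathcal W)=\sum_t\langle c_t,w(\Pi y_t)\rangle\le C\sqrt{kM}\Big(\ell_J\|\mathcal C\|_F+\sum_j\ell_jI_j^{1/2}\Big).$$
Average over good $\Pi$ and apply Cauchy–Schwarz again:
$$\operatorname{tr}(\mathcal C^T\mathcal W)\le C\sqrt{kM}\Big(\frac{\ell_J^2}{s^2}+\sum_j\frac{\ell_j^2}{\nu_j^2}\Big)^{1/2}\big(\operatorname{tr}\mathcal C^T\Sigma\,\mathcal C\big)^{1/2}.$$
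Choosing $\mathcal C=\Sigma^{-1}\mathcal W$, we obtain
$$\operatorname{tr}(\mathcal W^T\Sigma^{-1}\mathcal W)\le CM\Big(\frac{\ell_J^2}{\delta^2}+\frac d{\ell_J^2}\Big)\ln^{13}m\le\frac{CM\sqrt d}\delta\ln^{13}m .$$

By (7.8), both terms in (7.11) are $o(d)$. Hence the method finds a point with $\|a-u\|\le0.1$ with probability $o(1)$. This contradicts success with probability $2/3$ on every regular instance. ∎
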